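\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust Feature Learning without Spurious Local Minima:\\ Multi-Index Models under Arbitrary Norms}
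\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For isotropic Gaussian multi-index models under $\ell_2$ attacks, the features found by standard training are already optimal for robust prediction. Under other norms this fails, and the first layer has to be trained for robustness, which is a non-convex problem. We prove that local search solves this problem for every norm. We give the network the attack radius as an extra input and replace the adversary by a gradient penalty. If the first layer holds the standard features and a constant number of further trainable rows, then every local minimum of this objective is within any prescribed tolerance of the adversarial Bayes risk, taken over all measurable predictors. The required width depends on neither the dimension nor the norm. As a consequence, a nearly Bayes optimal robust predictor can be computed from the standard features with a constant number of additional samples and iterations. Models of generative leap exponent one need no pretraining. In contrast, the usual min-max objective can have local minima that are no better than the zero predictor, even with exact standard features and width proportional to the dimension.
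\end{abstract}

\section{Introduction}
Multi-index models, in which the label depends on a few linear projections of the input, are a main test case for the theory of feature learning. Mousavi-Hosseini, Javanmard and Erdogdu~\cite{MJE} brought adversarial robustness into this theory. They showed that under $\ell_2$ attacks, if the remaining coordinates are independent of the index coordinates and the label, the index directions support an optimal robust predictor. One can therefore learn the first layer by standard training, freeze it, and solve a convex problem for the rest.

Under $\ell_\infty$ attacks, or with correlated inputs, the best robust predictor uses directions outside the index space. Standard training has no reason to find them, so the first layer must be trained again. Three issues are left open in~\cite{MJE}: what happens for such attacks, what is learned when the first layer is trained for robustness, and how to carry out the optimization efficiently. They meet in one question.
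\begin{center}
\emph{Can local search find Bayes optimal robust features for an arbitrary attack norm,\\ with a number of samples and iterations that does not grow with the dimension?}
\end{center}
For Gaussian inputs we show that it can, provided that the objective is chosen correctly.
\begin{itemize}
\item We study a training objective that has no inner maximization over the network's input. Given the standard features and a constant width, every parameter is nearly Bayes optimal or admits a local descent of quadratic order (Theorem~\ref{thm:main}). All constants are uniform over dimensions and norms. The reason is that the gradient in function space is \emph{affine} in the coordinates the network does not yet see. In this sense, missing robust features always have information exponent one.
\item A local search method turns standard features into a ReLU network with nearly optimal adversarial risk. It uses $\cO(1)$ additional samples, $\cO(1)$ projections onto a convex cone, and $\cO(d)$ other operations (Theorem~\ref{thm:alg}). If the generative leap exponent is one, all rows can be trained from an arbitrary initialization, with $\cO(d)$ samples in total (Theorem~\ref{thm:scratch}).
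\item The landscape theorem is false for the adversarial risk itself. In an $\ell_\infty$ example with Bayes risk near zero, the exact standard feature together with up to $cd$ random rows lies inside a plateau where no head beats the zero predictor (Proposition~\ref{prop:plateau}).
\end{itemize}

\subsection{Related Works}
\paragraph{Feature Learning and Optimization Landscapes.}
The cost of finding the index space is governed by the information exponent for online SGD~\cite{BGJ}, and by the generative leap exponent for low-degree algorithms~\cite{DLB}. Networks with an orthonormal first layer and a flexible head were studied in~\cite{BBP}. For regularized standard training, second-order stationary points have their first layer in the index space~\cite{TPMT}. Here the first layer must leave that space. Using a spare unit to escape a critical point is an idea from low-rank optimization~\cite{BM,HV}. For neural networks it requires a useful new neuron to be visible to low-order derivatives, which fails in general. Our main observation is that this always holds for robust features.

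\paragraph{Adversarially Robust Learning.}
Optimal \emph{linear} predictors under general norms are analyzed in~\cite{DS}. Adversarial training~\cite{Madry} is known to reach the optimal robust error in a near-initialization regime, given an exact adversary~\cite{LT}. The closest work on the computational side is by Lange, Marcussen and Vasilyan~\cite{LMV}. They introduced the lifting that we use, namely a polynomial with a radius variable and a convex condition on its gradient. They treat agnostic classification under $\ell_2$ attacks, by a convex program of size $d^{\mathrm{poly}(1/\eta)}$ at accuracy $\eta$. We study the non-convex problem that arises when the lifted function has a narrow trainable first layer. Their rounding uses a Harnack inequality, which loses a factor exponential in the squared Euclidean radius. To cover all norms we instead use a Poincar\'e inequality for cones, modeled on the directed Poincar\'e inequality of Ferreira Pinto~\cite{FP}.

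\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm of a random variable or the operator norm of a matrix. Functions are integrated against the standard Gaussian measure. The projection onto a subspace $V$ is $P_V$, and $x_v=\ip{v}{x}$. The Ornstein--Uhlenbeck operator is $T_\rho F(\xi)=\E F(\rho\xi+\sqrt{1-\rho^2}\,\xi')$, and $\clip_M$ is truncation to $[-M,M]$.

\section{Problem Setup: General Attacks and the Lifted Objective}
\paragraph{Statistical Model.}
Let $x\sim\mathcal N(0,I_d)$ and $y=g(Ux,\omega)$, where $U\in\R^{k\times d}$ has orthonormal rows, $\omega$ is independent noise, and $g$ is measurable. We assume $\E y^2\le1$ and $\E y^4<\infty$. The attack set $K\subset\R^d$ is any nonempty compact convex set with $K=-K$. Define
\[
\AR(f)=\E\sup_{\delta\in K}\big(f(x+\delta)-y\big)^2,\qquad \AR^*=\inf_{f\text{ Borel}}\AR(f)\le1 .
\]
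Suprema of this kind are universally measurable. Inputs with a known covariance $\Sigma\succ0$ are covered by whitening, which replaces $K$ by $\Sigma^{-1/2}K$.

Fix a tolerance $\eta\in(0,1)$. \emph{Constants, including those in $\cO(\cdot)$, may depend on $k$, $g$, the law of $\omega$ and $\eta$, but never on $d$, $U$ or $K$.} We call the link Lipschitz if $\|g(z,\omega)-g(z',\omega)\|\le L|z-z'|$ for all fixed $z,z'$. For such links, $\mathrm{poly}$ denotes a polynomial in $k$, $L$, $\E y^4$ and $1/\eta$.

\paragraph{Standard Features.}
A subspace $V$ is \emph{$\zeta$-aligned} if $\|U(I-P_V)\|\le\zeta$. For independent standard Gaussians $z,z'\in\R^k$, put
\[
\varpi(\rho)=\|g(z,\omega)-g(\rho z+\sqrt{1-\rho^2}z',\omega)\|,\qquad \Delta(V)=\|y-\E[y\mid P_Vx,\omega]\|.
\]
If $g_j$ is the degree $j$ Hermite component of $g$, then $\varpi(\rho)^2=2\sum_j(1-\rho^j)\|g_j\|^2$. Thus $\varpi(\rho)\downarrow0$ as $\rho\uparrow1$. For Lipschitz links, $\varpi(\rho)^2\le2kL^2(1-\rho)$. With $Q=UP_VU^\top$ we also have $\Delta(V)^2=\sum_j\ip{g_j}{(I-Q^{\otimes j})g_j}$. Hence
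\begin{equation}\label{eq:align}
\Delta(V)\le\varpi(1-\zeta^2)\quad\text{for every $\zeta$-aligned }V,\quad 0\le\zeta\le1 .
\end{equation}

\paragraph{The Lifted Objective.}
As in~\cite{LMV}, we add an input $s\in\R$, to be read as a signed attack radius. Call $G:\R^{d+1}\to\R$ \emph{monotone} if $G(x+t\delta,s)\le G(x,s+t)$ for all $x$, $s$, $t\ge0$ and $\delta\in K$. A monotone function certifies the predictor $G(\cdot,0)$:
\begin{equation}\label{eq:cert}
G(x,-s)\le G(x+\delta,0)\le G(x,s)\qquad\text{for all }\delta\in K,\ s\ge1 .
\end{equation}
A smooth $G$ is monotone exactly when its gradient takes values in the closed convex cone
\[
\cC=\{(w,r)\in\R^d\times\R:\ \ip{w}{\delta}\le r\text{ for all }\delta\in K\}.
\]
We access $K$ only through the Euclidean projection $\Pi_\cC$. For $\ell_\infty$ attacks this is a soft-thresholding, computable in time $\cO(d\log d)$.

Let $s\sim\mathcal N(0,1)$ be independent of $(x,\omega)$. Let $\cH$ be the space of polynomials in $(x,s)$ of degree at most $D$, with the Gaussian $L^2$ norm, and let $\cH_V$ consist of those that depend only on $(P_Vx,s)$. For $\theta\in(0,1/2]$, let $F_\pm(x)$ be the average of $F(x,s)$ over $s$, conditioned on $\pm s\in[1,1+\theta]$. These two events are disjoint and each has probability at least $\theta/8$, so
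\begin{equation}\label{eq:window}
\|F_-\|^2+\|F_+\|^2\le(8/\theta)\|F\|^2 .
\end{equation}
For $p\ge2$, let $\ell(a,b)=(|a|^p+|b|^p)^{2/p}$. It lies between $\max(a^2,b^2)$ and $2^{2/p}\max(a^2,b^2)$. Define
\[
\cE(F)=\underbrace{\E\,\ell\big(F_-(x)-y,\,F_+(x)-y\big)}_{\Fit(F)}+\Lambda\underbrace{\E\dist\big(\nabla F(x,s),\cC\big)^2}_{\Pen(F)}+\lambda\|F\|^2 .
\]
The next statement, proved in Appendix~\ref{app:lift}, says that $\cE$ is a faithful substitute for the adversarial risk.

\begin{proposition}\label{prop:lift}
There are constants $\theta,p,\Lambda,D$ and $\lambda\in(0,1]$ with the following properties.
\begin{itemize}
\item[(a)] If $f$ depends only on $P_Vx$, then $\min_{\cH_V}\cE\le\AR(f)+\eta$. In particular, $\min_\cH\cE\le\AR^*+\eta$.
\item[(b)] Every $F\in\cH_V$ with $\cE(F)\le4$ can be rounded to a monotone ReLU network $\hat G$ such that $\hat f=\hat G(\cdot,0)$ satisfies $\AR(\hat f)\le\cE(F)+\eta$. If $\dim V=\cO(1)$, the network has $\cO(1)$ neurons and is computed with $\cO(1)$ projections and $\cO(d)$ other operations.
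\end{itemize}
For Lipschitz links, $1/\theta$, $p$, $\Lambda$, $D$ and $1/\lambda$ are at most $\mathrm{poly}$.
\end{proposition}

We fix these constants from now on. Our network is $F(x,s)=h(Wx,s)$. Its first layer $W\in\R^{N\times d}$ has orthonormal rows, and its head $h$ is a polynomial of degree at most $D$ in $N+1$ variables. The training objective is the non-convex function
\[
\cJ(h,W)=\cE\big((x,s)\mapsto h(Wx,s)\big).
\]
The distance between two parameters is $\|h-h'\|+\|W-W'\|_{\mathrm F}$. When a width required below exceeds $d$, take $N=d$. Then no direction is missing and the same conclusions hold.

\section{The Landscape of Robust Feature Learning}\label{sec:landscape}
We first name the number of features that the problem requires.

\begin{definition}
Let $\cE_m=\inf\{\cE(F):F\in\cH_V,\ \dim V\le m\}$. The robust dimension $m_\eta$ is the least $m\ge1$ with $\cE_m\le\AR^*+2\eta$.
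\end{definition}

By Proposition~\ref{prop:lift}(a), $m_\eta\le m$ whenever some function of $m\ge1$ linear features has adversarial risk at most $\AR^*+\eta$. Our central result is that a constant multiple of this width removes all bad local minima.

\begin{theorem}\label{thm:main}
There are constants $m_0$ and $C$ such that the following holds for all $d$, $U$ and $K$.
\begin{itemize}
\item[(i)] $m_\eta\le m_0$.
\item[(ii)] Let $m\ge m_\eta$ and $N\ge k+Cm$. Freeze the first $k$ rows of $W$, and suppose that they span a $\zeta$-aligned subspace, where $\zeta>0$ depends only on $m$ and constants. If $\cJ(h,W)>\AR^*+3\eta$, then for every $t\in(0,1]$ there is a parameter $(h',W')$ within distance $2t$, with the same frozen rows, such that
\[
\cJ(h',W')\le\cJ(h,W)-\frac{t^2}{Cm}.
\]
In particular, every local minimum of $\cJ$ rounds to a predictor with $\AR(\hat f)\le\AR^*+4\eta$.
\item[(iii)] For Lipschitz links, $C\le\mathrm{poly}$. If moreover $K$ is an $\ell_\infty$ ball of any radius, then $m_\eta\le\mathrm{poly}^k$.
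\end{itemize}
\end{theorem}

\noindent\textbf{Remark.}
Part (ii) is a finite-difference form of the strict saddle property~\cite{GHJY}, which suits $\cJ$ because it need not be twice differentiable. The exponent $2$ is what makes it useful. In standard learning, a direction with information exponent $j$ is invisible to all derivatives of order below $j$. No such obstruction arises for robust features, whatever the link and the norm.

\medskip
We prove (i) and (ii) here, and the $\ell_\infty$ bound in Appendix~\ref{app:linf}. The functions $\ell$ and $\dist(\cdot,\cC)^2$ are convex, with $2p$-Lipschitz and $2$-Lipschitz gradients. Also $\E|\nabla H|^2\le D\|H\|^2$ for $H\in\cH$. With~\eqref{eq:window}, this shows that $\cE$ is $2\lambda$-strongly convex on $\cH$ and that its gradient is $\beta$-Lipschitz, where
\[
\beta=16p/\theta+2\Lambda D+2 .
\]
Note that $\cE\ge0$ and $\cE(0)\le2$.

Given $V$, expand in Hermite polynomials in the coordinates of $V^\perp$. This gives an orthogonal decomposition $\cH=\cH_V\oplus\cH_V^1\oplus\cH_V^2$ into the parts of degree zero, one, and at least two in those coordinates. The space $\cH^1_V$ is spanned by the products $x_v\psi$ with $v\perp V$ and $\psi\in\cH_V'$, where $\cH'_V$ consists of the elements of $\cH_V$ of degree less than $D$. For $F\in\cH_V$, write $\nabla\cE(F)=R_0+R_1+R_2$ accordingly, and set
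\[
\alpha_0=\|R_0\|,\qquad
\alpha_1=\max\{\ip{R_1}{x_v\psi}:v\perp V,\ \psi\in\cH_V',\ |v|\le1,\ \|\psi\|\le1\},\qquad
\alpha_2=\|R_2\|.
\]
Thus $R_0$ is the gradient with respect to the head, and $\alpha_1$ is the operator norm of $R_1$ viewed as a matrix.

\begin{lemma}[The gradient is affine in the missing coordinates]\label{lem:affine}
Let $F\in\cH_V$, $J=\nabla F-\Pi_\cC\nabla F$ and $\kappa=8p/\sqrt\theta$. The contribution of $\Fit$ to $R_1+R_2$ has norm at most $\kappa\Delta(V)$. The other two terms of $\cE$ contribute nothing to $R_2$, and contribute $2\Lambda\E[\ip{J}{(v,0)}\psi]$ to $\ip{R_1}{x_v\psi}$. Consequently $\alpha_2\le\kappa\Delta(V)$. Moreover, for every $m$,
\begin{equation}\label{eq:PL}
\cE(F)\le\cE_m+\frac{\alpha_0^2+m\alpha_1^2+\alpha_2^2}{4\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
Let $H\perp\cH_V$. The derivative of $\lambda\|F\|^2$ in direction $H$ is zero. The derivative of $\Pen$ is $2\E\ip{J}{\nabla H}$. The vector $J$ may point outside $V\times\R$, but it is a function of $(P_Vx,s)$. If $H\in\cH_V^2$, each partial derivative of $H$ has conditional mean zero given $(P_Vx,s)$, so this derivative vanishes. If $H=x_v\psi$, the conditional mean of $\nabla H$ is $(v,0)\psi$, which gives the stated formula.

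The derivative of $\Fit$ is $\E\ip{\nabla\ell(F_--y,F_+-y)}{(H_-,H_+)}$. It becomes zero when $y$ is replaced by $\E[y\mid P_Vx,\omega]$, because $\E[H_\pm\mid P_Vx,\omega]=0$. By~\eqref{eq:window} it is therefore at most $2p\sqrt2\,\Delta(V)\sqrt{8/\theta}\,\|H\|=\kappa\Delta(V)\|H\|$.

Finally, let $\dim V^*\le m$. The space $V+V^*$ adds at most $m$ orthonormal directions to $V$. Hence the projection of $\nabla\cE(F)$ onto $\cH_{V+V^*}$ has squared norm at most $\alpha_0^2+m\alpha_1^2+\alpha_2^2$. Strong convexity on $\cH_{V+V^*}\supseteq\cH_{V^*}$ gives~\eqref{eq:PL}.
\end{proof}

Next we show that a large $\alpha_1$ produces negative curvature. We rotate a row that the network hardly uses, and adjust the head at the same time.

\begin{lemma}[Rotating one row]\label{lem:rotate}
Let $0<\alpha\le1$, $A\ge\alpha$ and $B\ge1$. Let $F(x,s)=h(Wx,s)$, and let $V$ be the row space of $W$. Suppose that $\|F\|\le B$, $\alpha_1\ge\alpha$ and $\alpha_0+\alpha_2\le A$, and that the number $n$ of trainable rows satisfies
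\[
\nu:=\sqrt{2D/n}\le\frac{\alpha^2}{128\beta DAB}.
\]
Given unit $v\perp V$ and unit $\psi\in\cH'_V$ with $\ip{R_1}{x_v\psi}\ge\frac34\alpha_1$, there is an explicit curve $(h_t,W_t)$, at distance at most $2|t|$ from $(h,W)$, such that
\[
\tfrac12\big[\cJ(h_t,W_t)+\cJ(h_{-t},W_{-t})\big]\le\cJ(h,W)-\frac{\alpha^2t^2}{128\beta}\qquad(0<t\le1).
\]
\end{lemma}

\begin{proof}
The quantities $\|\partial_eF\|^2/B^2+\|\partial_e\psi\|^2$ sum to at most $2D$ over the trainable rows $e$. Choose the row with the smallest value. Then $\|\partial_eF\|\le\nu B$ and $\|\partial_e\psi\|\le\nu\le\frac14$. Let $\bar\psi$ be $\psi$ averaged over the coordinate $x_e$. The Gaussian Poincar\'e inequality gives $\|\psi-\bar\psi\|\le\frac14$, so
\begin{equation}\label{eq:corr}
\ip{R_1}{x_v\bar\psi}\ge\tfrac34\alpha_1-\tfrac14\alpha_1\ge\alpha/2 .
\end{equation}

Let $\mathcal R_t$ act on $\cH$ by the substitution $(x_e,x_v)\mapsto(x_e\cos t+x_v\sin t,\ x_v\cos t-x_e\sin t)$. This is a group of isometries with generator $\mathcal A=x_v\partial_e-x_e\partial_v$. Its orbits are trigonometric polynomials of degree at most $D$, so $\|\mathcal A\|\le D$. Since $F$ does not depend on $x_v$, we have $\|\mathcal AF\|=\|\partial_eF\|\le\nu B$. Put $\mu=\alpha/(8\beta)$ and
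\begin{equation}\label{eq:curve}
F_t=\mathcal R_t\big(F-\mu t\,x_e\bar\psi\big).
\end{equation}
This is the network obtained by changing the head by at most $\mu|t|$ and replacing the row $e$ by $e\cos t+v\sin t$. Its parameters $(h_t,W_t)$ are within distance $2|t|$ of $(h,W)$.

For $t>0$ we have $\|F_{\pm t}-F\|\le t(\nu B+\mu)$ and
\[
\tfrac12(F_t+F_{-t})-F=S_t-\mu t\sin t\;x_v\bar\psi,\qquad S_t:=\tfrac12(\mathcal R_t+\mathcal R_{-t})F-F .
\]
Taylor's formula gives $\|S_t\|\le\frac{t^2}2\|\mathcal A^2F\|\le\frac{t^2}2D\nu B$. The function $S_t$ depends only on $(P_Vx,x_v,s)$ and is even in $x_v$, so it is orthogonal to $R_1$. Smoothness of $\cE$, the bound~\eqref{eq:corr} and $\sin t\ge t/2$ now give
\[
\tfrac12\big[\cE(F_t)+\cE(F_{-t})\big]-\cE(F)\le t^2\Big[\tfrac12AD\nu B+\beta\nu^2B^2-\tfrac14\mu\alpha+\beta\mu^2\Big].
\]
Each of the first two terms is at most $\alpha^2/(256\beta)$, and the last two sum to $-\alpha^2/(64\beta)$.
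\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
(i) Run gradient descent on $\cE$ in the whole space $\cH$, with step $1/\beta$, from $F^{(0)}=0$. Let $V_0$ be the row space of $U$. Suppose that $F^{(j)}\in\cH_{V_j}$ with $V_j\supseteq V_0$. Then $\Delta(V_j)=0$, so $R_2=0$ by Lemma~\ref{lem:affine}. We can write $R_1=\sum_ix_{v_i}\psi_i$, where $(\psi_i)$ is a basis of $\cH'_{V_j}$. Hence $F^{(j+1)}\in\cH_{V_{j+1}}$ for $V_{j+1}=V_j+\mathrm{span}(v_i)$, and
\[
\dim V_{j+1}\le\dim V_j+(\dim V_j+2)^D .
\]
After $T=\lceil(\beta/2\lambda)\log(2/\eta)\rceil$ steps we have $\cE(F^{(T)})\le\min_\cH\cE+\eta\le\AR^*+2\eta$. The recursion bounds $\dim V_T$ by a constant $m_0$.

(ii) Set
\begin{equation}\label{eq:params}
\alpha=\sqrt{\lambda\eta/m},\qquad B=\sqrt{3/\lambda},\qquad C=\frac{2^{19}\beta^2D^3}{\lambda^2\eta},
\end{equation}
and choose $\zeta$ so that $\kappa\varpi(1-\zeta^2)\le\alpha/16$. By~\eqref{eq:align} and Lemma~\ref{lem:affine}, $\alpha_2\le\alpha$.

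If $\alpha_0\ge\alpha$, move the head a distance $t\alpha/\beta$ in the direction $-R_0$. This decreases $\cJ$ by at least $t^2\alpha^2/(2\beta)$.

If $\alpha_0<\alpha$, strong convexity on $\cH_V$ gives $\cE(F)\le\cE(0)+\alpha^2/(4\lambda)\le3$, so $\|F\|\le B$. Also $\alpha_1>\alpha$, since otherwise~\eqref{eq:PL} would give $\cE(F)\le\cE_m+\eta\le\AR^*+3\eta$. As $n\ge Cm$, Lemma~\ref{lem:rotate} applies with $A=2\alpha$. One of the two parameters $(h_{\pm t},W_{\pm t})$ then decreases $\cJ$ by at least $t^2\alpha^2/(128\beta)$.

In both cases the decrease is at least $t^2/(Cm)$. The claim about local minima follows from Proposition~\ref{prop:lift}(b). The bound on $C$ in (iii) follows from~\eqref{eq:params}.
\end{proof}

\section{Learning Procedure and Guarantees}\label{sec:learning}
Both descent directions above can be estimated from data, which leads to Algorithm~\ref{alg:main}. The new direction $v$ has a simple meaning. The residual $J$ lies in the polar cone of $\cC$, so it is a nonnegative multiple of $(\delta,-1)$ for some $\delta\in K$. Thus $v$ is a leading direction of the perturbations to which the network is currently too sensitive.

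\begin{algorithm}[h]
\caption{Robust feature learning by local search.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Standard features $\hat U\in\R^{k\times d}$ with orthonormal rows, width $N$, threshold $c=\alpha^2/(128\beta)$.
\STATE Complete $\hat U$ to any $W\in\R^{N\times d}$ with orthonormal rows, and set $h=0$.
\LOOP
\STATE Estimate $R_0$ and $R_1$ on a fresh batch. Let $(v,\psi)$ be a top singular pair of $\hat R_1$.
\STATE Form the candidates $F-\hat R_0/\beta$ and, if $\hat R_1\ne0$, $F_1$ and $F_{-1}$ from~\eqref{eq:curve}.
\STATE Estimate $\cE$ at $F$ and at the candidates on a fresh batch.
\STATE Move to the best candidate if its estimated gain is at least $c/2$. Otherwise leave the loop.
\ENDLOOP
\RETURN the rounded predictor $\hat f$ of Proposition~\ref{prop:lift}(b).
\end{algorithmic}
\end{algorithm}

We count real arithmetic operations. An eigenvalue problem or a quadratic program of constant size has cost $\cO(1)$. The proofs for this section are in Appendix~\ref{app:learning}.

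\begin{theorem}\label{thm:alg}
Let $m\ge m_\eta$ be a constant, for example $m_0$. Take $N=k+\lceil Cm\rceil$, and take $\alpha$ and $\zeta$ as in the proof of Theorem~\ref{thm:main}. Suppose that the row space of $\hat U$ is $\zeta$-aligned. With probability at least $0.99$, Algorithm~\ref{alg:main} stops after at most $8/c+1$ iterations and returns a ReLU network with
\[
\AR(\hat f)\le\AR^*+4\eta .
\]
It uses $\cO(1)$ samples, $\cO(1)$ projections onto $\cC$, and $\cO(d)$ other operations.
\end{theorem}

For Lipschitz links and $\ell_\infty$ attacks, the width $N$ and the number of iterations can be taken at most $\mathrm{poly}^k$. For every norm, the output comes with the certificate~\eqref{eq:cert} at every input.

\subsection{Total Sample Complexity}
Take $k$ minimal, and let $k^\star$ be the generative leap exponent of the model. Damian, Lee and Bruna~\cite{DLB} give a polynomial-time algorithm that, for any fixed $\zeta>0$, returns a $\zeta$-aligned $k$-dimensional subspace with high probability from $\cO(d^{\max(1,k^\star/2)})$ samples. They also show that $k^\star\le2$ for polynomial links and for ReLU networks. Combining this with Theorem~\ref{thm:alg} gives the following.

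\begin{corollary}
For every Gaussian multi-index model and every attack set $K$, adversarial risk $\AR^*+4\eta$ is attained with probability at least $0.9$ from $\cO(d^{\max(1,k^\star/2)})$ samples, in polynomial time given $\Pi_\cC$. For polynomial links and ReLU networks, $\cO(d)$ samples suffice.
\end{corollary}

For comparison, the end-to-end multi-index guarantee of~\cite{MJE} uses $\tilde\cO(d^2)$ samples. It covers $\ell_2$ attacks and polynomial links with a non-degenerate expected Hessian, and it assumes an exact solver for the min-max problem.

\subsection{Training All Layers without Pretraining}
If the standard features are themselves visible at first order, one objective can learn both kinds of features.

\begin{assumption}\label{ass:leap}
With $z=Ux$, the random vector $\E[P_{S^\perp}z\mid P_Sz,y]$ is not almost surely zero for any proper subspace $S\subsetneq\R^k$.
\end{assumption}

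This is the case $k^\star=1$. It includes the ReLU and tanh teachers for which adversarial training from random initialization performs poorly in the experiments of~\cite{MJE}. Enumerate the rationals as $b_1,b_2,\dots$. We attach $q$ further polynomial heads, of degree at most $q$, to the same first layer:
\[
\cJ^+(h,h_1,\dots,h_q,W)=\cJ(h,W)+\sum_{j=1}^q\E\big(h_j(Wx)-\mathbf 1\{y\le b_j\}\big)^2 .
\]
The tuple of heads carries the direct sum norm, and no row of $W$ is frozen.

\begin{theorem}\label{thm:scratch}
Under Assumption~\ref{ass:leap} there are constants $q$, $N_0$ and $c>0$ such that the following holds for $N\ge N_0$. If $\cJ(h,W)>\AR^*+3\eta$, then for every $t\in(0,1]$ some parameter within distance $2t$ decreases $\cJ^+$ by at least $ct^2$. Hence every local minimum of $\cJ^+$ rounds to a predictor with $\AR(\hat f)\le\AR^*+4\eta$.

Algorithm~\ref{alg:main}, applied to $\cJ^+$ with $N=N_0$ and any initial $W$, finds such a predictor with probability at least $0.99$, using $\cO(1)$ iterations and $\cO(d)$ samples.
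\end{theorem}

\section{Spurious Local Minima of the Min-Max Objective}
One might hope that Theorem~\ref{thm:main} holds for the adversarial risk itself. The following example shows that it does not. It combines one robust coordinate with many fragile ones, in the spirit of~\cite{Tsipras}.

\begin{proposition}\label{prop:plateau}
For every $\eta\in(0,1)$ there are a link with values in $\{\pm1\}$ and constants $\varepsilon,c>0$ with the following property. For all large $d$ there is a single-index model with this link and with direction $u$, such that $\AR^*\le\eta$ for $K=[-\varepsilon/\sqrt d,\varepsilon/\sqrt d]^d$. Let $W$ consist of the row $u$ and $N-1$ uniformly random orthonormal rows in $u^\perp$, where $N\le cd$. With probability at least $1-2e^{-cd}$,
\[
\AR\big(x\mapsto h(W'x)\big)\ge1=\AR(0)\quad\text{for every Borel $h$ and every $W'$ with }\|W'-W\|\le c .
\]
\end{proposition}

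So $(0,W)$ is a local minimum for any class of heads that contains zero. With $N=1$, the proposition also shows that freezing the standard features can lose everything. The link below satisfies Assumption~\ref{ass:leap}, so Theorems~\ref{thm:alg} and~\ref{thm:scratch} both solve this instance.

\begin{proof}
Let $u=(\sqrt{1-b^2},\,b/\sqrt{d-1},\dots,b/\sqrt{d-1})$ with $0<b\le1/2$, and let $z=x_u$. Set $y=\sign z$ if $|z|\le T$, and let $y$ be an independent fair sign otherwise. Take $\varepsilon=16T/b$. The predictor $\sign x_1$ has adversarial risk at most $4(\mathbb P(|z|>T)+b+\varepsilon/\sqrt d)$. This is at most $\eta$ for suitable $T,b$ and large $d$.

We now use the standard argument for Euclidean sections of $\ell_1^d$. For a fixed unit vector $a=(a_1,a')\in\R^N$, we have $W^\top a=a_1u+|a'|v$ with $v$ uniform on the unit sphere of $u^\perp$. By symmetry and convexity,
\[
\E\|W^\top a\|_1\ge\max\big(|a_1|\,\|u\|_1,\ |a'|\,\E\|v\|_1\big)\ge b\sqrt d/2,
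\]
since $\|u\|_1\ge b\sqrt{d-1}$ and $\E\|v\|_1\ge\sqrt{2(d-1)/\pi}$. The quantity $\|W^\top a\|_1/\sqrt d$ is $1$-Lipschitz in $v$ and in $a$. Apply concentration on the sphere with deviation $b/8$, and take a union bound over a $(b/8)$-net of size at most $(24/b)^N$. For small $c$, with the stated probability, the quantity is at least $b/4$ for all unit $a$. If also $c\le b/8$, then $\|W'^\top a\|_1\ge b\sqrt d/8$ for all unit $a$ and all $W'$ in the statement. By comparing support functions, $W'K$ contains the Euclidean ball of radius $\varepsilon b/8=2T$.

Let $x^\circ=x-z\mathbf 1\{|z|\le T\}u$. As $|W'(x^\circ-x)|\le2T$, some $\delta\in K$ has $W'(x+\delta)=W'x^\circ$. Since $\E[y\mid x^\circ]=0$, the adversarial risk is at least $\E(h(W'x^\circ)-y)^2\ge1$.
\end{proof}

\section{Conclusion}
For Gaussian multi-index models and any attack norm, the only part of robust learning that requires a growing number of samples or iterations is the recovery of the standard features. Once they are known, the missing robust features appear in the first-order part of the gradient of the lifted objective, and local search finds them. Several questions remain.
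\begin{itemize}
\item Our constants are large. Even for Lipschitz links, the bound on $m_0$ for a general norm is doubly exponential in $\mathrm{poly}$. The head has $\binom{N+D+1}{D}$ coefficients, and the rounding step is doubly exponential in $N$. We do not know the right dependence on $\eta$.
\item Algorithm~\ref{alg:main} computes its escape direction explicitly. We have not shown that plain SGD needs only a dimension-free number of steps.
\item Lemma~\ref{lem:affine} uses the independence of orthogonal Gaussian coordinates. It is not clear what should replace it for other input distributions.
\end{itemize}

\appendix
\section{Analysis of the Lifted Objective}\label{app:lift}
We prove Proposition~\ref{prop:lift}. Let $\tau$ be $\eta$ times a small absolute constant. Take $M=\max(1,(\E y^4)^{1/2}/\tau)$, so that $\|(|y|-M)_+\|\le\tau$. Choose $\rho\in[1/2,1)$ with $\varpi(\rho^2)\le\tau$, and set
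\[
\theta=\frac{1-\rho}2,\quad p=\frac2\tau,\quad\Lambda=\frac1{\theta\tau^2},\quad\lambda=\frac\tau{M^2},\quad\sigma^2=\frac{\theta^2\tau}M,\quad\rho_1=\sqrt{1-\sigma^2}\ge\rho .
\]
Let $D\ge1$ be the least integer with $M^2\sup_{j>D}(1+j)\rho_1^{2j}\le\theta\tau^3$. For Lipschitz links we can take $1/(1-\rho)\le\mathrm{poly}$, and the other polynomial bounds follow.

\subsection{From Predictors to Polynomials}
We prove part (a), using the envelope construction of~\cite{LMV}. Replacing $f$ by zero if necessary, assume $\AR(f)\le1$. Then $\bar f=\clip_Mf$ satisfies $\sqrt{\AR(\bar f)}\le\sqrt{\AR(f)}+\tau$. Define
\[
\Phi(x,s)=\sup_{\delta\in K}\bar f(x+s\delta)\ \text{ for }s\ge0,\qquad\Phi(x,s)=\inf_{\delta\in K}\bar f(x+s\delta)\ \text{ for }s\le0 .
\]
The inequality $\Phi(x+t\delta,s)\le\Phi(x,s+t)$ follows from convexity and symmetry of $K$ when $s$ and $s+t$ have the same sign. The general case follows by passing through radius zero. So $\Phi$ is monotone. For independent standard Gaussians $x',s'$, put
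\[
\tilde x=\rho\rho_1x+\sqrt{1-\rho^2\rho_1^2}\,x',\qquad\tilde s=\rho(\rho_1s+\sigma s'),\qquad G(x,s)=\E_{x',s'}\Phi(\tilde x,\tilde s).
\]
Both arguments are scaled by $\rho\rho_1$, so $G$ is monotone. It depends only on $(P_Vx,s)$, and it equals $T_{\rho_1}$ applied to a function bounded by $M$. In particular $G$ is smooth and $\Pen(G)=0$.

Suppose $|s|\le1+\theta$. Since $\rho(1+2\theta)\le1$, we have $|\tilde s|\le1$ unless $\sigma|s'|>\theta$, an event of probability at most $\tau/M$. With $\tilde y=g(U\tilde x,\omega)$, it follows that
\[
\max_\pm|G_\pm(x)-y|\le\E_{x'}\Big[\sup_{\delta\in K}|\bar f(\tilde x+\delta)-\tilde y|+|\tilde y-y|\Big]+2\tau .
\]
The pair $(\tilde x,\tilde y)$ has the law of $(x,y)$, so the right side has $L^2$ norm at most $\sqrt{\AR(f)}+4\tau$.

Let $F\in\cH_V$ be the Hermite expansion of $G$ truncated at degree $D$. Then $\|F\|\le M$ and $\|F-G\|^2+\E|\nabla(F-G)|^2\le\theta\tau^3$. Hence $\Lambda\Pen(F)\le\tau$ and $\lambda\|F\|^2\le\tau$. By~\eqref{eq:window},
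\[
\cE(F)\le2^{\tau}\big(\sqrt{\AR(f)}+7\tau\big)^2+2\tau\le\AR(f)+\eta .
\]

\subsection{A Poincar\'e Inequality for Cones}
The next lemma follows the idea of~\cite{FP}, who treats the positive orthant on the cube by running a nonlinear heat flow. For a general cone we control the flow by Bochner's identity, in the manner of~\cite{OS}.

\begin{lemma}\label{lem:poincare}
Let $\cC'\subseteq\R^n$ be a nonempty closed convex cone, and let $P(F)=\E\dist(\nabla F,\cC')^2$. For every $F$ in the Gaussian Sobolev space $H^1$ and every $\varsigma>0$, there is a smooth $G$ with $\nabla G\in\cC'$ everywhere and $\|F-G\|\le5\sqrt{P(F)}+\varsigma$.
\end{lemma}

\begin{proof}
We first find $F'\in H^1$ such that
\begin{equation}\label{eq:halve}
\sqrt{P(F')}\le\tfrac12\sqrt{P(F)},\qquad\|F'-F\|\le\tfrac52\sqrt{P(F)} .
\end{equation}
We may assume $P(F)>0$. The function $\Psi=\frac12\dist(\cdot,\cC')^2$ is convex, its gradient is $1$-Lipschitz, and $|\nabla\Psi|=\dist(\cdot,\cC')$. For $a>0$, let $\Psi_a=\Psi*\phi_a+\frac a2|\cdot|^2$, where $\phi_a$ is a smooth probability density supported in the ball of radius $a$. Then $aI\preceq\nabla^2\Psi_a\preceq(1+a)I$. Let $F'$ minimize the coercive convex functional $\E\Psi_a(\nabla F')+\frac1{10}\|F'-F\|^2$ on $H^1$. Comparing with $F$ gives, as $a\to0$,
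\begin{equation}\label{eq:energy}
\tfrac a2\E|\nabla F'|^2+\tfrac1{10}\|F'-F\|^2\le\tfrac12P(F)+o(1).
\end{equation}

Put $J=\nabla\Psi_a(\nabla F')$ and $u=(F'-F)/5$. The Euler--Lagrange equation is $\operatorname{div}J-\ip{\xi}{J}=u$ in the weak sense, so $\operatorname{div}J\in L^2_{\rm loc}$. We use the following interior estimate~\cite[\S8.3.1, Theorem~1]{Evans}. If $\Psi_a$ is smooth with bounded, uniformly positive Hessian, and $F'\in H^1_{\rm loc}$ satisfies $\operatorname{div}\nabla\Psi_a(\nabla F')\in L^2_{\rm loc}$, then $F'\in H^2_{\rm loc}$. Thus $J\in H^1_{\rm loc}$. Its Jacobian $\nabla J=\nabla^2\Psi_a(\nabla F')\nabla^2F'$ is a positive definite matrix times a symmetric one, so $\operatorname{tr}((\nabla J)^2)\ge0$.

For $\varphi\in C_c^\infty$, Gaussian integration by parts gives
\[
\E\Big[\varphi\big(|J|^2+\operatorname{tr}((\nabla J)^2)\big)\Big]=\E\Big[\varphi u^2+2u\ip{J}{\nabla\varphi}+J^\top\nabla^2\varphi\,J\Big].
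\]
This identity holds for any smooth field $J$ with $u=\operatorname{div}J-\ip\xi J$, and it extends to $H^1_{\rm loc}$ by approximation. Let $0\le\varphi\uparrow1$, with first and second derivatives tending to zero uniformly. Since $J,u\in L^2$, we obtain $\E|J|^2\le\E u^2$.

By~\eqref{eq:energy}, $\|F'-F\|\le\sqrt{5P(F)}+o(1)$ and $a^2\E|\nabla F'|^2\to0$. Also $\dist(\nabla F',\cC')\le|J|+a+a|\nabla F'|$. Therefore $\sqrt{P(F')}\le\sqrt{P(F)/5}+o(1)$, and~\eqref{eq:halve} holds for small $a$.

Iterating~\eqref{eq:halve} gives functions $F_j\to F_\infty$ in $L^2$, with $P(F_j)\to0$ and $\|F-F_\infty\|\le5\sqrt{P(F)}$. For $0<\varrho<1$ we have $\nabla T_\varrho=\varrho T_\varrho\nabla$, so Jensen's inequality gives $P(T_\varrho F_j)\le P(F_j)$. As $T_\varrho$ is bounded from $L^2$ to $H^1$, we get $P(T_\varrho F_\infty)=0$. Take the smooth function $G=T_\varrho F_\infty$, with $\varrho$ close to one.
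\end{proof}

\subsection{Rounding to a Monotone ReLU Network}
We prove part (b). The output is a min-max network of the kind introduced in~\cite{Sill}. Let $\varsigma=\tau\sqrt\theta/21$. Since $\|F\|^2\le4/\lambda$, in orthonormal coordinates on $V\times\R$ the polynomial $F$ lies in a fixed compact set. All the choices below can therefore be made in terms of $\dim V$ and constants only.

\emph{Step 1: a polyhedral cone.} Choose $R$ with $\E[|\nabla F|^2\mathbf 1\{|\nabla F|>R\}]\le\varsigma^2$. Let $(n_i)$ be a finite $\varsigma$-net of the ball of radius $R$ in $V\times\R$. Put $w_i=\Pi_\cC n_i+\varsigma e_s\in\cC$, where $e_s$ is the last basis vector. Then $|w_i|\le R+\varsigma$ and $\ip{w_i}{e_s}\ge\varsigma$. Let $\cC'$ be the cone generated by the $w_i$, and let $Z$ be the span of $\cC'$ and $V\times\R$. As $\Pi_\cC$ is $1$-Lipschitz, $\dist(w,\cC')\le\dist(w,\cC)+2\varsigma$ for $w$ in the ball. Outside the ball we use $\dist(w,\cC')\le|w|$. Hence $\sqrt{P(F)}\le\sqrt{\Pen(F)}+3\varsigma$.

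\emph{Step 2: a Lipschitz competitor.} Lemma~\ref{lem:poincare}, applied in $Z$, gives $G$ with $\|F-G\|\le5\sqrt{\Pen(F)}+16\varsigma$. It is nondecreasing along every direction $b$ with $\ip{w_i}{b}\ge0$ for all $i$. Choose $M'$ and $\varrho<1$ such that $\|F-T_\varrho\clip_{M'}F\|\le\varsigma$. Then $G'=T_\varrho\clip_{M'}G$ is nondecreasing along the same directions, it is $\Gamma$-Lipschitz with $\Gamma=M'/\sqrt{1-\varrho^2}$, and
\[
\|F-G'\|\le5\sqrt{\Pen(F)}+17\varsigma .
\]
Define $\mathsf d(\xi)=(\Gamma/\varsigma)\max_i\ip{w_i}{\xi}_+$. For $\xi,\xi'\in Z$ and $t=\mathsf d(\xi-\xi')/\Gamma$, the vector $\xi'+te_s-\xi$ is one of these directions. Therefore
\begin{equation}\label{eq:oneside}
G'(\xi)\le G'(\xi'+te_s)\le G'(\xi')+\mathsf d(\xi-\xi').
\end{equation}

\emph{Step 3: a finite program.} The function $\mathsf d$ is $\Gamma'$-Lipschitz, where $\Gamma'=\Gamma(R+\varsigma)/\varsigma\ge\Gamma$. Let $\mathsf q$ round $Z$ to a finite grid $(\xi_j)$. Take the grid large and fine enough that $\|H-H\circ\mathsf q\|\le\varsigma$ for $H=F$ and for every $\Gamma'$-Lipschitz $H$. Let $\pi_j$ be the Gaussian mass of the $j$th cell, and solve the quadratic program
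\[
\min_{(c_j)}\ \sum_j\pi_j\big(c_j-F(\xi_j)\big)^2\quad\text{subject to}\quad c_j-c_l\le\mathsf d(\xi_j-\xi_l)\ \text{ for all }j,l .
\]
Define $\hat G(\xi)=\min_j[c_j+\mathsf d(\xi-\xi_j)]$ on $\R^{d+1}$. This is a $\Gamma'$-Lipschitz ReLU network that depends only on $P_Z\xi$, and $\hat G(\xi_j)=c_j$. It is monotone because each $w_i$ lies in $\cC$. The values $G'(\xi_j)$ are feasible by~\eqref{eq:oneside}, so
\[
\|F-\hat G\|\le\|(F-G')\circ\mathsf q\|+2\varsigma\le5\sqrt{\Pen(F)}+21\varsigma\le11\tau\sqrt\theta,
\]
where we used $\Pen(F)\le4/\Lambda$. By~\eqref{eq:cert} and~\eqref{eq:window},
\[
\sqrt{\AR(\hat f)}\le\big\|\max_\pm|\hat G_\pm-y|\big\|\le\sqrt{\Fit(F)}+\sqrt{8/\theta}\,\|F-\hat G\|\le\sqrt{\cE(F)}+32\tau .
\]
Thus $\AR(\hat f)\le\cE(F)+\eta$. The functions $G$ and $G'$ appear only in the analysis. The procedure computes the $w_i$, an orthonormal basis of $Z$, and the solution of one quadratic program, which gives the stated cost. \qed

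\section{The Robust Dimension under $\ell_\infty$ Attacks}\label{app:linf}
We finish the proof of Theorem~\ref{thm:main}(iii). Let $K=[-\varepsilon,\varepsilon]^d$ with $\varepsilon>0$, so that $\cC=\{(w,r):\varepsilon\|w\|_1\le r\}$. Fix $\varsigma\in(0,1/(2\sqrt k))$. We split the coordinates according to the columns $U_i\in\R^k$ of $U$, and build one subspace supported on each part.
\begin{itemize}
\item \emph{Heavy coordinates, $|U_i|>\varepsilon/\varsigma$.} There are at most $k\varsigma^2/\varepsilon^2$ of them. Let $V_1$ be the row space of this part of $U$. Then $\varepsilon\|P_{V_1}w\|_1\le\varsigma\sqrt k\,|w|$.
\item \emph{Middle coordinates, $\varsigma^2\varepsilon\le|U_i|\le\varepsilon/\varsigma$.} Round each column to a $\varsigma^3\varepsilon$-net of the ball of radius $\varepsilon/\varsigma$. This changes $U$ by at most $\varsigma\sqrt k$ in Frobenius norm, and groups the coordinates into at most $(3/\varsigma^4)^k$ blocks. Let $V_2$ be the span of the block indicators. Then $\|P_{V_2}w\|_1\le\|w\|_1$.
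\item \emph{Light coordinates, $|U_i|<\varsigma^2\varepsilon$.} Let $V_3$ be spanned by the right singular vectors of this part of $U$ with singular value at least $\varsigma$. Every unit $v\in V_3$ has $\|v\|_\infty\le\varsigma\varepsilon$, so $|P_{V_3}w|\le\varsigma\varepsilon\|w\|_1$.
\end{itemize}
The space $V=V_1\oplus V_2\oplus V_3$ is $2\varsigma\sqrt k$-aligned, and $\dim V\le2k+(3/\varsigma^4)^k$. If $(w,r)\in\cC$, then $(P_{V_1}w+P_{V_2}w,\ r+\varsigma\sqrt k|w|)\in\cC$. Hence $\dist((P_Vw,r),\cC)\le2\varsigma\sqrt k\,|(w,r)|$.

Let $F$ minimize $\cE$ on $\cH$, and let $\bar F=\E[F\mid P_Vx,s]\in\cH_V$. Its gradient is $\E[(P_V\nabla_xF,\partial_sF)\mid P_Vx,s]$. Apply the last bound to $\Pi_\cC\nabla F$, whose length is at most $|\nabla F|$. With Jensen's inequality we get $\|\bar F\|\le\|F\|\le\sqrt{2/\lambda}$ and
\[
\sqrt{\Pen(\bar F)}\le\sqrt{\Pen(F)}+2\varsigma\sqrt{kD}\,\|F\|,\qquad\sqrt{\Fit(\bar F)}\le\sqrt{\Fit(F)}+2\Delta(V).
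\]
By~\eqref{eq:align}, $\Delta(V)\le3kL\varsigma$. So some $\varsigma\ge1/\mathrm{poly}$ gives $\cE(\bar F)\le\cE(F)+\eta\le\AR^*+2\eta$, and $m_\eta\le\mathrm{poly}^k$. \qed

\section{Details of Section~\ref{sec:learning}}\label{app:learning}
\subsection{Proof of Theorem~\ref{thm:alg}}
In a Hermite basis $(\psi_i)$ of $\cH_V'$, we view $R_1$ as a matrix with $d$ rows and $\cO(1)$ columns. We estimate its $i$th column by a sample average of $2\Lambda(I-P_V)J_x\psi_i$, where $J_x$ consists of the first $d$ coordinates of $J$. By Lemma~\ref{lem:affine}, this omits a term of norm at most $\kappa\Delta(V)\le\alpha/16$. The coordinates of $R_0$ and the values of $\cE$ are also estimated by sample averages.

While $\|F\|\le B$, all these summands have second moment $\cO(1)$, in Euclidean or Frobenius norm. Indeed $|J|\le|\nabla F|$, $\E y^4<\infty$, and polynomials of bounded degree and norm in $N+1$ Gaussian variables have bounded moments. By Chebyshev's inequality, batches of size $\cO(1)$ ensure the following with probability $0.99$, throughout the first $8/c+1$ iterations:
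\[
\|\hat R_0-R_0\|\le\alpha/2,\qquad\|\hat R_1-R_1\|_{\mathrm F}\le\alpha/8,\qquad\text{each value of $\cE$ is estimated to within }c/8 .
\]
On this event, every accepted move decreases $\cJ$ by at least $c/4$. Since $\cJ$ starts at no more than $2$, there are at most $8/c$ moves, and $\|F\|\le B$ holds by induction.

Suppose that $\cJ>\AR^*+3\eta$ at some iteration. If $\alpha_0\ge\alpha$, the first candidate gains at least $(\alpha_0^2-\|\hat R_0-R_0\|^2)/(2\beta)\ge c$. Otherwise $\alpha_1>\alpha$, as in the proof of Theorem~\ref{thm:main}. A top singular pair of $\hat R_1$ then satisfies $\ip{R_1}{x_v\psi}\ge\alpha_1-\alpha/4\ge\frac34\alpha_1$, and by Lemma~\ref{lem:rotate} one of $F_{\pm1}$ gains at least $c$. In both cases the estimated gain is at least $3c/4$, so the algorithm does not stop. Hence it stops with $\cJ\le\AR^*+3\eta$, and Proposition~\ref{prop:lift}(b) gives the risk bound.

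Each sample costs $\cO(1)$ projections and $\cO(d)$ other operations. The singular pair is obtained from the matrix $\hat R_1^\top\hat R_1$, which has constant size. \qed

\subsection{Proof of Theorem~\ref{thm:scratch}}
\begin{lemma}\label{lem:leap}
Under Assumption~\ref{ass:leap}, for every $\zeta>0$ there is an integer $q$, independent of $d$ and $U$, with the following property. Suppose that $|\E[\mathbf 1\{y\le b_j\}\,x_v\psi]|\le1/q$ for all $j\le q$, all unit $v\perp V$, and all unit polynomials $\psi(P_Vx)$ of degree less than $q$. Then $V$ is $\zeta$-aligned.
\end{lemma}

\begin{proof}
Otherwise there is a counterexample $(d,U,V)$ for every $q$. Along a subsequence, the $k\times k$ matrices $Q_q=UP_VU^\top$ converge to some $0\preceq Q\preceq I$ with $\|I-Q\|\ge\zeta^2$.

Write $z=z_1+z_2$ with $z_1=UP_Vx$. Each coordinate of $z_2$ is $x_v$ for some $v\perp V$ with $|v|\le1$. Hence $\E[\mathbf 1\{y\le b_j\}\,z_2\,\pi(z_1)]\to0$ for each fixed $j$ and each fixed monomial $\pi$. Given $(z,y)$, the law of $z_1$ is $\mathcal N(Q_qz,\,Q_q-Q_q^2)$. This expectation is therefore a fixed polynomial in the entries of $Q_q$, and it vanishes when $z_1$ is defined using the limit $Q$. Polynomials are dense in $L^2$ of a Gaussian measure, and rational half-lines determine finite signed measures on $\R$. So $\E[z_2\mid z_1,y]=0$ in the limiting model.

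Let $S=\ker(I-Q)$, a proper subspace. Then $P_Sz=P_Sz_1$ almost surely, and $\E[z_2\mid z,y]=(I-Q)z$. Applying the tower property twice,
\[
(I-Q)\,\E[z\mid P_Sz,y]=\E[z_2\mid P_Sz,y]=0 .
\]
As $I-Q$ is invertible on $S^\perp$, this contradicts Assumption~\ref{ass:leap}.
\end{proof}

Take $m=m_0$, take $\zeta$ from Theorem~\ref{thm:main}, and take $q$ from Lemma~\ref{lem:leap}. Set $\alpha=\min(1/q,\sqrt{\lambda\eta/m})$ and $c=\alpha^2/(128\beta)$. The objective $\cJ^+$ comes from a functional $\cE^+$ of the tuple $(F,h_1(W\cdot),\dots,h_q(W\cdot))$. This functional is nonnegative, $2\lambda$-strongly convex and $\beta$-smooth, and $\cE^+(0)\le2+q$. Define $\alpha_0^+,\alpha_1^+,\alpha_2^+$ from its gradient as in Section~\ref{sec:landscape}, with $\psi$ now a tuple. The proof of Lemma~\ref{lem:rotate} uses only smoothness and the degree bound. It therefore applies to tuples, with $D$ replaced by $\max(D,q)$.

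If $\alpha_0^+\ge\alpha$, a step in the heads gives the required decrease. Otherwise strong convexity gives $\cE^+\le3+q$. Then the norm of the tuple is bounded by a constant, and $\|\nabla\cE^+\|\le\sqrt{2\beta(3+q)}$. This provides the constants $A$ and $B$ of Lemma~\ref{lem:rotate}, and we choose $N_0$ to meet its width condition. If $\alpha_1^+\ge\alpha$, the lemma gives the required decrease.

In the remaining case, $\alpha_0^+,\alpha_1^+<\alpha$. The derivative of the $j$th auxiliary loss in direction $x_v\psi$ is $-2\E[\mathbf 1\{y\le b_j\}x_v\psi]$. By Lemma~\ref{lem:leap}, the row space of $W$ is thus $\zeta$-aligned. The three quantities $\alpha_0,\alpha_1,\alpha_2$ of the robust head are then at most $\sqrt{\lambda\eta/m}$, and~\eqref{eq:PL} gives $\cJ(h,W)\le\AR^*+3\eta$. This proves the landscape statement.

For the algorithm, start with all heads equal to zero, and include the label-dependent terms in the estimate of $R_1$. Each such column is the mean of $(I-P_V)x$ times a scalar. That scalar is bounded by $1+|y|$ times a polynomial in $Wx$ of bounded degree and norm. By the Cauchy--Schwarz inequality and $\E y^4<\infty$, these summands have second moment $\cO(d)$. Batches of size $\cO(d)$ therefore give the accuracy used in the proof of Theorem~\ref{thm:alg}. As there, the objective decreases by at least $c/4$ with each move, so there are at most $4(2+q)/c$ moves. The algorithm stops only when $\alpha_0^+,\alpha_1^+<\alpha$, which by the previous paragraph implies $\cJ\le\AR^*+3\eta$. Rounding completes the proof. \qed

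\end{document}
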